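\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bt}{\bm{t}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bp}{\bm{p}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\allowdisplaybreaks

\begin{document}

\title{Identifiability of Link Order From Age of Information in Cache-Updating Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what an end-user can learn about a multi-hop cache network from its own age of information. The links are updated by independent renewal processes whose inter-update distributions are continuous, have finite means, and have zero in their supports. The stationary distribution of the age is known to be the same for every order of the links. We show that the age process nevertheless determines the number of hops, the inter-update distribution of every link, and the order of the links, with exactly one ambiguity: adjacent Poisson links can be swapped. No density or smoothness is required, and a single infinite trajectory of the age suffices. Under the same assumptions, the joint law of the age processes at the leaves of a multi-cast tree determines the tree and all of its link distributions, up to swaps of Poisson links that meet at a node with one child.
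\end{abstract}

\section{Introduction}\label{sect:introduction}
A user at the edge of a cache network rarely knows how the caches upstream are operated. It does know the timestamp of every packet that it receives, and hence its age of information, which is the time elapsed since its freshest packet was generated. In this work, we ask how much of the network can be read from this signal.

We use the model of Kaswan and Ulukus \cite{kaswan23}, where each node copies the packet of the preceding node at the epochs of its own renewal process. For an $n$-hop line with non-arithmetic inter-update times $Y_1,\ldots,Y_n$ of finite variance, they show that the age $X_n(t)$ of the end-user satisfies
\begin{align}\label{eqn:additive}
    \lim_{t\to\infty}\E[X_n(t)]=\sum_{i=1}^n\frac{\E[Y_i^2]}{2\E[Y_i]}
\end{align}
They point out that (\ref{eqn:additive}) does not depend on the order of the links, and confirm this by simulating all six orders of three distributions. The whole stationary distribution of the age has the same invariance, since it is a convolution with one factor per link \cite{yates20}. One may therefore suspect a symmetry of the age process itself. Such a symmetry holds for exponential servers in tandem, whose order has no effect on the law of the departure process \cite{weber79}.

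The difficulty in settling this question is that many updates are invisible. In a two-hop line, the user learns of an update on the first link only if it is the last one before an update on the second link. It learns of an update on the second link only if that update brings a new packet. With three or more hops, the update times of the inner links never appear in the observation.

We get around this by counting. Each node holds one packet. If $n-1$ packets generated within a short interval all reach the user, then they must have moved to distinct nodes during that interval. Thus, every link except possibly the last has just been updated. On this rare but observable event, only the last link remembers the past, and this allows us to isolate it.

Earlier work is related to ours in three ways. First, the average age in lines with memoryless links is found in \cite{talak17, yates18}, and \cite{yates18} already notes its insensitivity to order. The age distribution is found in \cite{yates20} for lines with renewal updates and in \cite{maranzatto24} for general graphs with Poisson updates. Renewal updates on further topologies are treated in \cite{kaswan25, srivastava26}. These works compute the age from the network, while we go in the opposite direction. Second, delay tomography recovers link delay distributions in a multi-cast tree from end-to-end delays \cite{presti02, chen07}. There, links in series with no branching between them appear only through the sum of their delays, so their order is lost. Glynn and Mandjes \cite{glynn27} identify Jackson networks from passive end-to-end records. Their use of customers who happen to cross an empty network is close in spirit to our use of bursts. Third, our result characterizes the Poisson process through the interaction of independent renewal processes, as the superposition theorem of \cite{samuels74} does.

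In this paper, we determine exactly when two lines have the same age process, for continuous inter-update distributions with finite means and with zero in their supports. This happens if and only if the lines differ by swaps of adjacent Poisson links. In particular, within this class, two different adjacent links can be exchanged unnoticed only if both are Poisson. Two Poisson links with different rates cannot be exchanged unnoticed if a non-Poisson link lies between them. That Poisson swaps go unnoticed is an analogue of \cite{weber79}, and follows from a standard determinant identity. Our main contribution is the converse. We then extend the result to a single trajectory and to multi-cast trees, and close with an exactly solvable example. The results concern identifiability, and give no bound on the observation time needed for a given accuracy.

\section{Model and Notations}\label{sect:model}
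A line has nodes $0,\ldots,n$, where node $0$ is the source and node $n$ is the end-user. Link $i$ joins node $i-1$ to node $i$. It is updated at times $T^{(i)}_1<T^{(i)}_2<\cdots$, whose increments from $T^{(i)}_0=0$ are i.i.d.~with distribution $F_i$. The links are independent, and we denote the line by $\bF=(F_1,\ldots,F_n)$. With $A_i(t)$ the backward recurrence time of link $i$, the ages are $X_0(t)=0$ and
\begin{align}
    X_i(t)=X_{i-1}(t-A_i(t))+A_i(t)
\end{align}
We use the same symbol for a distribution function and its measure. We write $\bar F=1-F$, and $\chi$ denotes an indicator.

We call $F$ \emph{admissible} if it is continuous, has finite mean, and satisfies $F(0)=0$ and $F(x)>0$ for all $x>0$. All links are assumed admissible unless stated otherwise. Examples are the gamma, Weibull, Rayleigh, beta and lognormal distributions, and the uniform distribution on $[0,a]$. A link is \emph{Poisson} if $F_i=e_\lambda$, the exponential distribution with some rate $\lambda$. A \emph{Poisson swap} exchanges two adjacent Poisson links.

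It is convenient to look forward in time. Let $\psi_i(s)$ be the first update of link $i$ strictly after $s$, and let $\Psi=\psi_n\circ\cdots\circ\psi_1$. A \emph{marker} placed at the source at time $s$, which crosses each link at the first opportunity, reaches the user at time $\Psi(s)$. By continuity of the $F_i$, there are almost surely no ties: no update falls on a given time or on an update of another link. Hence, almost surely,
\begin{align}\label{eqn:duality}
    \Psi(s)\leq t \iff X_n(t)<t-s
\end{align}
because both sides say that $(s,t]$ contains updates of links $1,\ldots,n$ in this order. Thus, for every $k$, the $k$-dimensional distributions of $\Psi$ and of $X_n$ determine each other.

For one link with distribution $F$ and typical inter-update time $Y$, let $\kappa_s$ be the law of $\psi(s)-s$, so that $\kappa_0=F$. Let $U=\sum_{j\geq1}F^{*j}$ be the renewal measure. We use the following standard facts \cite{serfozo09}. The measures $\kappa_s$ and $U$ have no atoms, $\kappa_s$ is weakly continuous in $s$, and
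\begin{align}
    \kappa_s(dx)&\to \bar F(x)dx/\E[Y]\quad\text{weakly as } s\to\infty \label{eqn:equilibrium}\\
    U((s,s+x])&=\int_0^x\big(1+U((0,x-y])\big)\kappa_s(dy)\label{eqn:renewal}
\end{align}
Also, $U$ determines $F$, and $U$ is a multiple of Lebesgue measure exactly when $F$ is exponential. Since any number of successive inter-update times can all lie in some interval $(\epsilon',\epsilon)$ with $\epsilon'>0$, admissibility gives
\begin{align}\label{eqn:support}
    \kappa_s((0,\epsilon))>0\quad\text{for all } s\geq0,\ \epsilon>0
\end{align}
In particular, $U$ has full support on $(0,\infty)$.

We will follow several markers at once. Let
\begin{align}
    W_k=\{\bt: 0\leq t_1<\cdots<t_k\}
\end{align}
with closure $\overline W_k$, and set $t_0=0$ and $t_{k+1}=\infty$. Let $K_F(\bt,\cdot)$ be the law of $(\psi(t_1),\ldots,\psi(t_k))$ restricted to $W_k$, i.e., to the event that no markers merge. Kernels act on measures as $\nu K$ and on functions as $K\Phi$, and products are written in the order in which the moves are made. Since merged markers stay together,
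\begin{align}
    K_{\bF}=K_{F_1}\cdots K_{F_n}
\end{align}
gives the law of $(\Psi(s_1),\ldots,\Psi(s_k))$ restricted to $W_k$.

\section{Identifiability in Networks with Tree Structure}\label{sect:main}
The following theorem is our main result.

\begin{theorem}\label{thm:line}
Let $\bF=(F_1,\ldots,F_n)$ and $\bG=(G_1,\ldots,G_m)$ be lines with admissible links, where $1\leq m\leq n$. The following are equivalent.
\begin{enumerate}
\item[(a)] The two end-user age processes have the same law.
\item[(b)] They have the same joint distribution at every choice of $n$ time instants.
\item[(c)] $m=n$, and $\bG$ is obtained from $\bF$ by Poisson swaps.
\end{enumerate}
\end{theorem}

The proof identifies the last link, removes it, and repeats. We first develop the tools for one link, and then for Poisson links.

\subsection{Single-Hop Network}
We move the markers one at a time. Let $S_{F,l}$ be the kernel on $W_k$ that adds to $t_l$ a random variable with law $\kappa_{t_l-t_{l-1}}$, and discards the outcome unless the result is less than $t_{l+1}$. This takes marker $l$ across a link that renewed at time $t_{l-1}$. By the renewal property,
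\begin{align}\label{eqn:single_moves}
    K_F=S_{F,1}\cdots S_{F,k}
\end{align}
Each $S_{F,l}(\bt,\cdot)$ has positive mass by (\ref{eqn:support}). As there are no ties, $S_{F,l}$ preserves bounded continuous functions. It changes only $t_l$ and depends only on $t_{l-1},t_l,t_{l+1}$, and therefore,
\begin{align}\label{eqn:far_commute}
    S_{F,l}S_{G,j}=S_{G,j}S_{F,l}\quad\text{if } |l-j|\geq2
\end{align}
The first lemma shows that these moves can be undone.

\begin{lemma}\label{lemma:inversion}
(i) If $\nu$ is a finite signed measure on $W_k$ and $\nu K_F=0$, then $\nu=0$.

(ii) Let $l<k$, $a>0$, and let $\Phi$ be bounded and continuous on $W_k$. If $S_{F,l}\Phi=0$ on $\{t_k<a\}$, then $\Phi=0$ on $\{t_k<a\}$.
\end{lemma}

\begin{Proof}
By (\ref{eqn:single_moves}), it is enough to prove (i) for $S_{F,l}$. In both parts we fix all coordinates except $t_l$, disintegrating $\nu$ in (i). We translate time so that $t_{l-1}=0$, and write $b=t_{l+1}$.

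(i) Now $\nu$ is a signed measure on $[0,b)$, and the measure $\int\Prob(\psi(t)\in\cdot)\,\nu(dt)$ vanishes on $[0,b)$. Convolving it with $\delta_0+U$ and using (\ref{eqn:renewal}), we get $\nu([0,y))U(dy)=0$ on $(0,b)$. Since $U$ has full support and $\nu([0,y))$ is left-continuous in $y$, we have $\nu=0$.

(ii) Here $b<\infty$. Let $\phi$ be $\Phi$ as a function of $t_l\in(0,b)$, extended by zero to $[b,\infty)$. Then, $\E[\phi(\psi(t))]=0$ for all $t>0$. For $t<t'$, the difference $\phi(\psi(t))-\phi(\psi(t'))$ is the sum of $\phi(T_j)-\phi(T_{j+1})$ over the updates $T_j\in(t,t']$. Taking expectations,
\begin{align}
    \int_t^{t'}\big(\phi(r)-\E[\phi(r+Y)]\big)U(dr)=0
\end{align}
The integrand is continuous on $(0,b)$ and zero on $[b,\infty)$, so it vanishes for all $r>0$. Iterating, $\phi(r)=\E[\phi(r+T_j)]$ for every $j$. This tends to zero as $j\to\infty$.
\end{Proof}

A burst of packets will reveal the laws $\kappa_s$ of the last link only near zero, and only up to two unknown factors. The next lemma shows that this suffices for a non-Poisson link.

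\begin{lemma}\label{lemma:rigidity}
Let $F$ and $G$ be admissible, and mark the objects of $G$ with a tilde. Suppose that, for some $x_0>0$ and all $s\geq0$,
\begin{align}\label{eqn:tilt}
    \tilde\kappa_s(dx)=\beta(s)w(x)\kappa_s(dx)\quad\text{on } (0,x_0]
\end{align}
where $\beta(s)>0$, and $w$ is positive and continuous on $[0,x_0]$. Then, either $F=G$, or both are exponential.
\end{lemma}

\begin{Proof}
Normalize $w(0)=1$, and shrink $x_0$ so that $\bar F(x_0)$ and $\bar G(x_0)$ are positive. Integrating (\ref{eqn:tilt}) over $(0,x_0]$ shows that $\beta$ is continuous and, by (\ref{eqn:equilibrium}), has a finite positive limit. Letting $s\to\infty$ in (\ref{eqn:tilt}) then shows that $w$ is proportional to $\bar G/\bar F$, and hence equal to it. With $c=\beta(0)$, the case $s=0$ reads $dG/\bar G=c\,dF/\bar F$. Therefore,
\begin{align}\label{eqn:power}
    \bar G=\bar F^{c},\qquad w=\bar F^{c-1}\quad\text{on } [0,x_0]
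\end{align}
By (\ref{eqn:renewal}), $U((s,s+x])/\kappa_s((0,x])\to1$ as $x\to0$, uniformly in $s$, and likewise for $G$. Summing over fine partitions of an interval, we obtain
\begin{align}\label{eqn:U_ratio}
    \tilde U(ds)=\beta(s)U(ds)
\end{align}

Suppose $c=1$. Then $F=G$, $U=\tilde U$ and $w=1$ on $[0,x_0]$. By (\ref{eqn:renewal}) and (\ref{eqn:tilt}), $\tilde U=\beta(s)U$ on all of $(s,s+x_0]$. Overlapping intervals show that $\beta$ is constant, and hence equal to $1$. Thus, $U=\tilde U$ and $F=G$.

From now on, let $c\neq1$. The mean measure of the pairs of endpoints of inter-update intervals is
\begin{align}\label{eqn:Gamma}
    \Gamma(dr,dy)=(\delta_0+U)(dr)F(dy-r)
\end{align}
Its second marginal is $U$, so $\Gamma([0,s]\times dy)=\Lambda_y(s)U(dy)$, where $\Lambda_y$ is the distribution function of a probability measure on $[0,y)$. On $\{y>s\}$, the measure $\Gamma([0,s]\times dy)$ is the law of $\psi(s)$. Put $\gamma_y(s)=\beta(s)w(y-s)$. For $0<s<y\leq s+x_0$, (\ref{eqn:tilt}) and (\ref{eqn:U_ratio}) give
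\begin{align}
    \tilde\Gamma([0,s]\times dy)&=\gamma_y(s)\Lambda_y(s)U(dy)\\
    \tilde\Gamma(ds,dy)&=c\,\gamma_y(s)\Gamma(ds,dy)
\end{align}
We compare these on $s$-intervals with rational endpoints and use right-continuity. For $U$-almost every $y$, this yields
\begin{align}\label{eqn:stieltjes}
    d(\gamma_y\Lambda_y)=c\,\gamma_y\,d\Lambda_y\quad\text{on } I_y=((y-x_0)^+,y)
\end{align}
Since $\gamma_y$ is continuous and $c\neq1$, $\Lambda_y$ has no jumps in $I_y$. Where $\Lambda_y>0$, (\ref{eqn:stieltjes}) reads $d\log(\gamma_y\Lambda_y)=c\,d\log\Lambda_y$. As $\Lambda_y(y-)=1$, we get $\gamma_y=\beta(y)\Lambda_y^{c-1}$ there. This keeps $\Lambda_y$ bounded away from zero, so by continuity the formula holds on all of $I_y$. With $\theta=\beta^{1/(c-1)}$ and (\ref{eqn:power}), it becomes
\begin{align}\label{eqn:Lambda}
    \theta(y)\Lambda_y(s)=\theta(s)\bar F(y-s),\qquad s\in I_y
\end{align}

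We next show that $\theta$ is constant. Fix $0<a<b<a+x_0$ and $\eta>1$. We integrate $\eta[\theta(r)\bar F(y-r)]^{\eta-1}$ against $\Gamma$ over $\{a<r<y<b\}$ in two ways: first in $y$ using (\ref{eqn:Gamma}), and first in $r$ using (\ref{eqn:Lambda}). This gives
\begin{align}
    \int_a^b&\theta(r)^{\eta-1}\big(1-\bar F(b-r)^\eta\big)U(dr)\nonumber\\
    &=\int_a^b\theta(y)^{\eta-1}\big(1-\Lambda_y(a)^\eta\big)U(dy)
\end{align}
Cancelling the common term and writing $V(dy)=U(dy)/\theta(y)$,
\begin{align}
    \int_a^b&[\theta(y)\bar F(b-y)]^\eta V(dy)\nonumber\\
    &=\int_a^b[\theta(a)\bar F(y-a)]^\eta V(dy)
\end{align}
We take $\eta$th roots and let $\eta\to\infty$. Since $V$ has full support,
\begin{align}\label{eqn:max}
    \max_{a\leq y\leq b}\theta(y)\bar F(b-y)=\theta(a)
\end{align}
The choice $y=b$ shows that $\theta$ is non-increasing. Then, for $y<b$, we have $\theta(y)\bar F(b-y)<\theta(a)$ because $F(b-y)>0$. The maximum is thus attained at $b$, and $\theta(b)=\theta(a)$.

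Now (\ref{eqn:Lambda}) reads $\Lambda_y(s)=\bar F(y-s)$. In the coordinates $x=y-r$ and $y$, this says that $\Gamma=F(dx)U(dy)$ on $\{x<\min(y,x_0)\}$. By (\ref{eqn:Gamma}), $\Gamma=F(dx)U(dy-x)$ on the same set. Hence, $U$ has period $x$ for $F$-almost every $x<x_0$. These periods are arbitrarily small, so $U$ is a multiple of Lebesgue measure. So is $\tilde U=cU$. Thus, $F$ and $G$ are exponential.
\end{Proof}

\subsection{Poisson Links}
For a finite signed measure $\nu$ on $W_k$ and $\bp\in(0,\infty)^k$, let
\begin{align}
    \hat\nu(\bp)=\int\det\big[e^{-p_it_j}\big]_{i,j}\,\nu(d\bt)
\end{align}
This is the Laplace transform of the antisymmetric extension of $\nu$, and so it determines $\nu$. We write $K_\lambda$ for $K_{e_\lambda}$. The identity (\ref{eqn:multiplier}) below is a form of the Karlin--McGregor determinant \cite{karlin59}; see \cite{dieker08} for related kernels.

\begin{lemma}\label{lemma:poisson}
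For every $\lambda>0$,
\begin{align}\label{eqn:multiplier}
    \widehat{\nu K_\lambda}(\bp)=\hat\nu(\bp)\prod_{i=1}^k\frac{\lambda}{\lambda+p_i}
\end{align}
Consequently, a Poisson swap changes neither the kernels $K_{\bF}$ nor the law of $\Psi$.
\end{lemma}

\begin{Proof}
The density of $K_\lambda(\bt,\cdot)$ is $\prod_j\lambda e^{-\lambda(y_j-t_j)}$ on the box $\{t_j<y_j<t_{j+1}\text{ for all } j\}$. Integrating column by column, its transform is
\begin{align}
    e^{\lambda\sum_jt_j}\det\Big[\frac{\lambda\big(e^{-(\lambda+p_i)t_j}-e^{-(\lambda+p_i)t_{j+1}}\big)}{\lambda+p_i}\Big]_{i,j}
\end{align}
Adding to each column all later columns gives (\ref{eqn:multiplier}). Hence, $K_\lambda K_\mu=K_\mu K_\lambda$ on every $W_k$.

It remains to account for markers that merge. Let $\Delta$ be the difference between the laws of $(\Psi(s_1),\ldots,\Psi(s_k))$ before and after the swap. By induction on $k$, all its $(k-1)$-dimensional marginals vanish. Partition $\overline W_k$ into $C_k=W_k$ and
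\begin{align}
    C_l=\{y_1<\cdots<y_l=y_{l+1}\},\qquad l<k
\end{align}
We know that $\Delta$ vanishes on $C_k$. Suppose that it vanishes on $C_{l+1},\ldots,C_k$. Then its restriction to $C_l$ equals its restriction to $\{y_1<\cdots<y_l\}$, whose image under deletion of $y_{l+1}$ is zero. This deletion is one-to-one on $C_l$, so $\Delta$ vanishes on $C_l$. Thus, $\Delta=0$.
\end{Proof}

To detect Poisson rates, we use the exterior product. For a finite signed measure $\alpha$ on $[0,\infty)$, define $\alpha\wedge\nu$ on $W_{k+1}$, with coordinates $y_0<\cdots<y_k$, by
\begin{align}\label{eqn:wedge}
    (\alpha\wedge\nu)(d\by)=\sum_{l=0}^k(-1)^l\alpha(dy_l)\nu(d\by_{-l})
\end{align}
where $\by_{-l}$ omits $y_l$. For $k=0$, $\nu$ is a scalar. The transform of $\alpha\wedge\nu$ is the integral of the determinant at $(x,t_1,\ldots,t_k)$ against $\alpha(dx)\nu(d\bt)$, which equals $\sum_i(-1)^i\hat\alpha(p_i)\hat\nu(\bp_{-i})$. Together with (\ref{eqn:multiplier}), this gives
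\begin{align}
    \alpha\wedge\alpha'\wedge\nu&=-\,\alpha'\wedge\alpha\wedge\nu\label{eqn:anticommute}\\
    (\alpha\wedge\nu)K_\lambda&=(\alpha*e_\lambda)\wedge(\nu K_\lambda)\label{eqn:wedge_poisson}
\end{align}

\subsection{Multi-Hop Network}
We now send $n$ markers through an $n$-hop line, and split their journey where they have spread over the nodes $n-1,\ldots,0$.

For $\bt\in\overline W_n$, consider the following experiment. Link $i$ is started afresh at time $t_{n-i}$, so that link $n$ starts at time $0$. Marker $l$ is placed at node $n-l$ at time $t_l$. Let $M(\bt,\cdot)$ be the law of the times $\by$ at which the markers reach the user, restricted to $W_n$.

\begin{lemma}\label{lemma:factorization}
On $W_n$, we have $K_{\bF}=RM$, where $R$ is a (possibly empty) product of kernels $S_{F_i,l}$ with $l<n$. The measure $R(\bs,\cdot)$ is non-zero and is carried by $\{\bt: t_1\geq s_1,\ t_n=s_n\}$. Further, $M(\bt,\cdot)$ is continuous in total variation on $\overline W_n$.
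\end{lemma}

\begin{Proof}
By (\ref{eqn:single_moves}), $K_{F_i}=R_iQ_i$, where
\begin{align}
    R_i&=S_{F_i,1}\cdots S_{F_i,n-i}\\
    Q_i&=S_{F_i,n-i+1}\cdots S_{F_i,n}
\end{align}
By (\ref{eqn:far_commute}), $Q_i$ commutes with $R_j$ for $j>i$. Hence,
\begin{align}
    K_{\bF}=(R_1\cdots R_{n-1})(Q_1\cdots Q_n)
\end{align}
The kernel $Q_i$ takes the last $i$ markers across link $i$, started at time $t_{n-i}$, and $Q_1,\ldots,Q_{i-1}$ leave that coordinate unchanged. Thus, the second product is $M$. The moves in the first product have positive mass, only increase coordinates, and leave $t_n$ fixed. This proves the claims about $R$.

For continuity, realize the updates of link $i$ as $t_{n-i}+T^{(i)}_j$, with the same $T^{(i)}_j$ for all $\bt$. At a fixed $\bt$ there are almost surely no ties. So, for all $\bt'$ in a random neighborhood of $\bt$, each marker uses updates with the same indices as it does at $\bt$. The updates of link $n$ do not move with $\bt$, so $\by$ is constant on this neighborhood.
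\end{Proof}

Let $D_{\bt}$ be the restriction of $M(\bt,\cdot)$ to $\{y_1>t_n\}$, with $t_n$ subtracted from every coordinate. Let $D'_{\bt}$ be the same object for the line $(F_1,\ldots,F_{n-1})$, with the convention that it is the scalar $1$ for the empty line.

At $\bt=s\one=(s,\ldots,s)$, the condition $y_1>t_n$ always holds, and only the last link depends on $s$. Marker $1$ crosses it after a time with law $\kappa_s$, where $\kappa_s$ now refers to $F_n$, and the link then renews. Hence,
\begin{align}\label{eqn:drain}
    D_{s\one}(d\by)=\kappa_s(dy_1)H(y_1;dy_2\cdots dy_n)
\end{align}
where $H=1$ if $n=1$, and otherwise
\begin{align}
    H(x;B)=\int_{z_1>x}K_{F_n}(\bz-x\one,B-x\one)\,D'_{\zero}(d\bz)
\end{align}
Note that $H$ does not depend on $s$. Let $h(x)$ be the total mass of $H(x;\cdot)$. It is continuous on $[0,\infty)$, because $z_1$ has no atoms and $K_{F_n}(\cdot,W_{n-1})$ is continuous. If $D'_{\zero}\neq0$, then $h(0)>0$, and so $D_{s\one}\neq0$ by (\ref{eqn:support}). By induction on $n$, we have $h(0)>0$ and $D_{s\one}\neq0$ for every line and every $s$.

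\begin{lemma}\label{lemma:last_link}
Let $m\leq n$, and suppose that $K_{\bF}=K_{\bG}$ on $W_n$. Then $m=n$, and either $F_n=G_n$, or both are exponential.
\end{lemma}

\begin{Proof}
Let $\bs\to s\one$ within $W_n$. By Lemma~\ref{lemma:factorization}, in total variation,
\begin{align}\label{eqn:burst}
    \frac{K_{\bF}(\bs,\cdot)}{K_{\bF}(\bs,W_n)}\to\frac{M(s\one,\cdot)}{M(s\one,W_n)}
\end{align}
In particular, $K_{\bF}(\bs,\{y_1>s_n\})>0$ for $\bs$ near $s\one$. When no markers merge, marker $l$ reaches node $i$ no later than marker $l+1$ reaches node $i-1$. If $m<n$, this forces $y_1\leq s_{m+1}\leq s_n$ under $K_{\bG}(\bs,\cdot)$, a contradiction. Thus, $m=n$.

Applying (\ref{eqn:burst}) to both lines shows that their measures $D_{s\one}$ are positive multiples of each other. By (\ref{eqn:drain}), so are the first marginals $\tilde h(x)\tilde\kappa_s(dx)$ and $h(x)\kappa_s(dx)$, where tildes refer to $\bG$. This is (\ref{eqn:tilt}) with $w=h/\tilde h$ and a small $x_0$, and Lemma~\ref{lemma:rigidity} applies.
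\end{Proof}

When the last link is Poisson, we must find out which rates can be moved to the end of the line. The \emph{final run} of $\bF$ consists of the links after its last non-Poisson link, or of all links if every link is Poisson.

\begin{lemma}\label{lemma:final_run}
A number $\mu>0$ is the rate of a link in the final run of $\bF$ if and only if, for all $\bs\in W_n$,
\begin{align}\label{eqn:test}
    e_\mu\wedge K_{\bF}(\bs,\cdot)=0\quad\text{on } \{y_0>s_n\}
\end{align}
\end{lemma}

\begin{Proof}
Call a line \emph{$\mu$-closed} if $e_\mu\wedge D_{\bt}=0$ for all $\bt\in\overline W_n$. By memorylessness, this means that $e_\mu\wedge M(\bt,\cdot)$ vanishes on $\{y_0>t_n\}$. The empty line is not $\mu$-closed.

We first show that (\ref{eqn:test}) is equivalent to being $\mu$-closed. A $\mu$-closed line satisfies (\ref{eqn:test}), since $K_{\bF}=RM$ and $R$ fixes the last coordinate. Conversely, assume (\ref{eqn:test}), and fix $a>0$ and a Borel set $B\subset\{y_0>a\}$. By Lemma~\ref{lemma:factorization}, the function $\Phi(\bt)=(e_\mu\wedge M(\bt,\cdot))(B)$ is bounded and continuous, and $R\Phi=0$ on $\{t_n<a\}$. Lemma~\ref{lemma:inversion}(ii), applied to each factor of $R$ in turn, gives $\Phi=0$ on $W_n\cap\{t_n<a\}$. By continuity, this extends to $\overline W_n\cap\{t_n<a\}$. Letting $a$ decrease to $t_n$ shows that the line is $\mu$-closed.

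Next, let $F_n=e_\lambda$. On the event that $y_1>t_n$ and no markers merge, link $n$ has no update in $(t_1,t_n]$, and markers $2,\ldots,n$ reach node $n-1$ after time $t_n$. With $\bt'=(t_2-t_1,\ldots,t_n-t_1)$ and $q=e^{-\lambda(t_n-t_1)}$, we therefore have
\begin{align}
    D_{\bt}=q\,(\delta_0\wedge D'_{\bt'})K_\lambda=q\,e_\lambda\wedge(D'_{\bt'}K_\lambda)
\end{align}
Thus, $e_\lambda\wedge D_{\bt}=0$ by (\ref{eqn:anticommute}). Laplace transforms show that $\lambda e_\mu=(\lambda-\mu)e_\mu*e_\lambda+\mu e_\lambda$. Using (\ref{eqn:anticommute}) and (\ref{eqn:wedge_poisson}),
\begin{align}
    \lambda\,e_\mu\wedge D_{\bt}=q(\mu-\lambda)\big(\delta_0\wedge e_\mu\wedge D'_{\bt'}\big)K_\lambda
\end{align}
Here, the product with $\delta_0$ only prepends a zero coordinate, and $K_\lambda$ is one-to-one. Every $\bt'\in\overline W_{n-1}$ occurs. Hence, $\bF$ is $\mu$-closed if and only if $\lambda=\mu$ or $(F_1,\ldots,F_{n-1})$ is $\mu$-closed.

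The lemma follows from this recursion once we show that a $\mu$-closed line must end with a Poisson link. Choose $a>0$ such that $D_{\zero}(y_1>a)>0$, and let $c_s=D_{s\one}(y_1>a)$. We evaluate $e_\mu\wedge D_{s\one}=0$ on $\{y_0\in dx,\ y_1>a\}$ for $x\in(0,a]$. The term $l=0$ of (\ref{eqn:wedge}) is $c_se_\mu(dx)$. In every other term, $y_0$ is the first argument of $D_{s\one}$, so by (\ref{eqn:drain}) these terms have the common factor $\kappa_s(dx)$. This gives
\begin{align}\label{eqn:cocycle}
    c_s\,e_\mu(dx)=\ell(x)\kappa_s(dx)\quad\text{on } (0,a]
\end{align}
where $\ell(x)$ is the signed mass that $e_\mu\wedge H(x;\cdot)$ puts on $(a,\infty)^n$. The function $\ell$ does not depend on $s$.

Since $c_0>0$, the set $Z=\{x\in(0,a]:\ell(x)=0\}$ has Lebesgue measure zero. The process $\psi(s)-s$ decreases at unit rate between updates, so $\int_0^\infty\kappa_s(Z)ds=0$. By (\ref{eqn:cocycle}), the law $\kappa_s$ conditioned on $(0,a]$ is then the same for almost every $s$. By weak continuity, it is the same for all $s\geq0$. Comparing $s=0$ with (\ref{eqn:equilibrium}) gives $F_n(dx)=\lambda\bar F_n(x)dx$ on $(0,a]$, for some $\lambda>0$. Thus, every $\kappa_s$ is a positive multiple of $e_\lambda$ on $(0,a]$. Lemma~\ref{lemma:rigidity}, with $G=e_\lambda$ and $w=1$, shows that $F_n$ is exponential.
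\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:line}]
Lemma~\ref{lemma:poisson} and (\ref{eqn:duality}) show that (c) implies (a), which in turn implies (b). By (\ref{eqn:duality}), (b) gives
\begin{align}\label{eqn:kernels_equal}
    K_{\bF}=K_{\bG}\quad\text{on } W_k \text{ for all } k\leq n
\end{align}
We deduce (c) from (\ref{eqn:kernels_equal}) by induction on $n$. By Lemma~\ref{lemma:last_link}, $m=n$, and if $F_n\neq G_n$, then $G_n=e_\mu$ for some $\mu$. In that case, Lemma~\ref{lemma:final_run}, applied to both lines, shows that the final run of $\bF$ contains a link with rate $\mu$. Poisson swaps move this link to the end and preserve (\ref{eqn:kernels_equal}).

We may thus assume that $F_n=G_n$, which settles $n=1$. For $n>1$, Lemma~\ref{lemma:inversion}(i) cancels $K_{F_n}$ from both sides of (\ref{eqn:kernels_equal}). The induction hypothesis then applies to the first $n-1$ links.
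\end{Proof}

Theorem~\ref{thm:line} concerns links that all start at time zero. The user does not need to witness this start, because a moment of very small age nearly reproduces it.

\begin{corollary}\label{cor:path}
Consider a line with admissible links. Let the initial ages and the first update times be arbitrary and independent of the later inter-update times, as in the stationary regime. Then, one trajectory $(X_n(t))_{t\geq0}$ almost surely determines the line up to Poisson swaps. In particular, two such lines that are not related by Poisson swaps have mutually singular age processes.
\end{corollary}

\begin{Proof}
Let $\mathcal F_t$ be the history of the network up to time $t$, and fix $\epsilon>0$. Divide $(t-\epsilon,t)$ into $n$ equal parts. If link $i$ is updated in the $i$th part for every $i$, then $X_n(t)<\epsilon$. Given any fixed $\mathcal F_r$, the probability of this event tends by (\ref{eqn:equilibrium}) to a positive constant, which does not depend on $r$. By L\'evy's zero-one law, $X_n(t)<\epsilon$ at infinitely many integer times, almost surely.

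Let $\sigma_0=0$, and let $\sigma_j$ be the first integer $t\geq\sigma_{j-1}+j$ with $X_n(t)<1/j$. For finitely many rational pairs $0\leq s_l<t_l$, define the observable events
\begin{align}
    E_j=\{X_n(\sigma_j+t_l)<t_l-s_l\text{ for all } l\}
\end{align}
At time $\sigma_j$, link $i$ was last updated $a_i<1/j$ time units earlier. Given $\mathcal F_{\sigma_j}$, it is a renewal process started at $\sigma_j-a_i$, conditioned on an event of probability at least $\bar F_i(1/j)$. The effect of this conditioning vanishes as $j\to\infty$. So does the effect of the offsets $a_i$, since there are no ties. Hence, with $\Psi$ referring to the line started at time zero,
\begin{align}
    \Prob(E_j\mid\mathcal F_{\sigma_j})\to\Prob(\Psi(s_l)\leq t_l\text{ for all } l)
\end{align}
For large $j$, we have $E_j\in\mathcal F_{\sigma_{j+1}}$. By the strong law for bounded martingale differences, $J^{-1}\sum_{j\leq J}\chi_{E_j}$ has the same limit almost surely. These countably many limits determine the law of $\Psi$, and Theorem~\ref{thm:line} applies.
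\end{Proof}

Some restriction on the distributions is necessary. Take two periodic links with periods $1$ and $2$ and independent uniform phases. In either order, the stationary age is a sawtooth with period $2$, a uniform phase, and an independent minimum that is uniform on $[0,1]$. Thus, Corollary~\ref{cor:path} fails for arithmetic distributions. Our proof also does not cover continuous distributions that are bounded away from zero, for which bursts cannot occur. We leave that case open.

\subsection{Multi-Cast Network}
Now let the network be a finite tree rooted at the source, with labeled end-users at its leaves. Here, a Poisson swap exchanges two consecutive Poisson links whose common node has exactly one child.

\begin{theorem}\label{thm:tree}
Consider two trees with admissible links and the same leaf labels. The age processes at their leaves have the same joint law if and only if, after Poisson swaps, there is an isomorphism between the trees that preserves the root, the leaf labels and the link distributions.
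\end{theorem}

\begin{Proof}
Two links that meet at a node with one child affect the leaves only through the composition of their maps $\psi$. Sufficiency thus follows from Lemma~\ref{lemma:poisson}.

For necessity, we locate the branching nodes by the argument of Kotlarski \cite{kotlarski67}, as is usual in delay tomography. For a node $v$ at depth $d_v$, let
\begin{align}\label{eqn:Lv}
    L_v(p)=\prod_{i\text{ above } v}\frac{1-\E[e^{-pY_i}]}{p\,\E[Y_i]}
\end{align}
where the product is over the links from the root to $v$. Let $a$ and $b$ be distinct leaves with last common ancestor $v$, and let $\Psi_a$ and $\Psi_b$ be their arrival maps. By (\ref{eqn:equilibrium}), applied link by link, the Laplace transform of $(\Psi_a(s)-s,\Psi_b(s)-s)$ converges as $s\to\infty$ to
\begin{align}
    L_v(p+q)\,\frac{L_a(p)}{L_v(p)}\,\frac{L_b(q)}{L_v(q)}
\end{align}
The mixed derivative of its logarithm is $(\log L_v)''(p+q)$. This determines $L_v$ and $d_v$, since $L_v(0+)=1$ and $p^{d_v}L_v(p)$ has a finite positive limit as $p\to\infty$. Theorem~\ref{thm:line} gives the depths of the leaves. The depths of the leaves and of their last common ancestors determine the shape of the tree.

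By Theorem~\ref{thm:line}, the two trees have the same non-Poisson links in the same positions. Call a node an \emph{anchor} if it is the root, a leaf, a branching node, or an endpoint of a non-Poisson link. The multiset of Poisson rates above each anchor is the same in both trees. For leaves and endpoints of non-Poisson links, this follows from Theorem~\ref{thm:line}. For a branching node $v$, dividing (\ref{eqn:Lv}) by its non-Poisson factors leaves $\prod_i\lambda_i/(\lambda_i+p)$, which determines the rates. Taking differences, each Poisson segment between consecutive anchors carries the same multiset of rates in both trees. Poisson swaps match their orders.
\end{Proof}

\section{Numerical Results}\label{sect:numerical}
We illustrate Theorem~\ref{thm:line} with a $3$-hop line for which all values are exact. Two links are Poisson with rates $1$ and $2$. The third has Erlang inter-update times with two phases of rate $2$. By (\ref{eqn:additive}), the long-term expected age is $1+\frac12+\frac34=\frac94$ for each of the six orders.

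To separate the orders, we use $\E[\Psi(0)]$, the expected time until the user receives its first new packet. The Erlang link is in its first phase at time $s$ with probability $(1+e^{-4s})/2$. Hence, a marker that arrives at time $s$ waits $\frac34+\frac14e^{-4s}$ on average. It follows that
\begin{align}
    \E[\Psi(0)]=\frac94+\frac14\prod_i\frac{\lambda_i}{\lambda_i+4}
\end{align}
where the product is over the Poisson links that precede the Erlang link.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|l|l|c|c|}
\hline
link 1 & link 2 & link 3 & $\lim_t\E[X_3(t)]$ & $\E[\Psi(0)]$\\
\hline\hline
Erlang & $e_1$ & $e_2$ & $9/4$ & $5/2$\\
\hline
Erlang & $e_2$ & $e_1$ & $9/4$ & $5/2$\\
\hline
$e_1$ & Erlang & $e_2$ & $9/4$ & $23/10$\\
\hline
$e_2$ & Erlang & $e_1$ & $9/4$ & $7/3$\\
\hline
$e_1$ & $e_2$ & Erlang & $9/4$ & $34/15$\\
\hline
$e_2$ & $e_1$ & Erlang & $9/4$ & $34/15$\\
\hline
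\end{tabular}
\end{center}
\caption{Six orders with one expected age and four age processes.}
\label{table:orders}
\end{table}

Table~\ref{table:orders} shows four distinct values, one for each class in Theorem~\ref{thm:line}. The two Poisson links can be exchanged unnoticed when they are adjacent, but not when the Erlang link separates them.

Finally, the Rayleigh, chi-square and beta distributions simulated in \cite{kaswan23} are distinct, admissible and non-exponential. Their six orders share one stationary age distribution. By Corollary~\ref{cor:path}, they produce six mutually singular age processes.

\end{document}
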